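\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\xhdr}[1]{\paragraph{#1.}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LK}{\mathcal{L}_K}
\newcommand{\LH}{\mathcal{L}_H}
\newcommand{\fam}{\mathcal{P}}
\newcommand{\Sel}{\mathsf{Select}}
\newcommand{\Fil}{\mathsf{Filter}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Safety Amplification in the Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language generation in the limit is possible for every countable collection.
\emph{Safe} generation, in which the learner must also avoid a harmful language known only through examples, is not.
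How safe can a generator be when it cannot be perfectly safe?

We answer this question for all countable collections.
A black-box procedure, which receives no feedback, turns any generator that is safe more than half of the time into one that is eventually always safe.
In general, the best achievable safety rate is exactly $1/\kappa$ for a combinatorial parameter $\kappa\in\{1,2,\ldots,\infty\}$.
We also characterize all achievable instance-dependent rates, and show that they are attained by a lottery over generators that are perfectly safe on subfamilies.
Last, we classify all Boolean safety policies.
One layer of exceptions destroys amplification, and the price of a complex policy is governed by the number of negations needed to express it.
\end{abstract}

\section{Introduction}

The safety of a large language model is usually reported as a rate: the fraction of its responses that pass an evaluation.
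Mitigations such as sampling several responses and keeping the least harmful one are judged by how far they raise this rate~\citep{ganguli}.
Behind this practice is the expectation that, even if perfect safety is out of reach, one can come close to it.

\citet{aak} gave a model in which the first half of this expectation is a theorem.
A learner watches enumerations of a true language $K$ and a harmful language $H$.
It must eventually produce only unseen strings of $K\setminus H$, or abstain if that set is finite.
Generation from $K$ alone is possible for every countable collection~\citep{km}, but they show that safe generation is impossible in general.

Their criterion treats a generator that errs once in every million steps like one that errs at every step.
It therefore leaves open the second half of the expectation, which is the half that matters for trade-offs: \emph{when perfect safety is impossible, how much safety is possible?}

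\xhdr{Our Contributions} We determine the answer for all countable collections.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Filtering without a verifier} (\S\ref{sec:rank}).
Suppose that at most an $\eps<1/2$ fraction of a batch of candidate strings is unsafe, where $\eps$ is known.
In the limit, a learner can remove \emph{all} unsafe candidates while discarding at most a $2\eps$ fraction of the batch.
The factor $2$ is optimal.

\item \emph{Amplification} (\S\ref{sec:amp}).
Any randomized generator with safety rate above $1/2$ can be converted into a deterministic generator that is eventually always correct.
A rate above $1/(k+1)$ yields a list of $k$ answers that eventually always contains a correct one.
The conversion is computable and black-box, and the thresholds are optimal.

\item \emph{All achievable rates} (\S\ref{sec:rates}).
We characterize the functions that can be guaranteed as instance-dependent safety rates.
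Each is attained by making a single random choice before the first step and then running a generator that is perfect on a subfamily.
The best worst-case rate is always one of $1,\frac12,\frac13,\ldots,0$, and each value occurs.
For regular languages it is $0$, even if $K\setminus H$ is promised to be infinite.

\item \emph{All Boolean policies} (\S\ref{sec:policy}).
When safety is an arbitrary Boolean function $f$ of membership in several unknown languages, there are exactly four regimes.
In the hardest one, a batch whose safe fraction exceeds $\eps\le1/2$ can be cut down to $\Theta(\nu(f)/\eps)$ candidates and no further, where $\nu(f)$ is the least number of NOT gates in a circuit for $f$.
\end{enumerate}

\noindent
In this model, then, there is no problem on which $99\%$ safety can be guaranteed but eventual perfect safety cannot.
Every impossibility theorem for safe generation, including those of \citet{aak}, automatically rules out all rates above $1/2$.
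In the other direction, a weak guarantee is all that one needs to establish.

\section{Related Work}

\xhdr{Generation and Safe Generation in the Limit}
\citet{gold} introduced identification in the limit, and \citet{angluin80} characterized it by finite tell-tale sets.
\citet{km} introduced generation in the limit.
Their algorithm, \texttt{KM}, uses the fact that the target is eventually contained in every consistent language listed before it.
We use this fact repeatedly.
\citet{aak} prove that safe generation is at least as hard as identification, and that it is possible when \emph{every} candidate pair has an infinite difference.
A revised version of their paper shows that, when $K$ and $H$ range independently over two collections, safe generation is equivalent to learning whether $K\setminus H$ is finite.
\citet{karbasi} show that detecting hallucinations from positive examples is equivalent to identification.

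\xhdr{Probabilities, Teams, and Lists}
The values $1/k$ have a classical precedent.
For identification of recursive functions, \citet{pitt} showed that success with probability or frequency above $1/(k+1)$ is equivalent to success by a team of $k$ learners.
\citet{cpt} characterize language identification with lists of size $k$ by a recursive tell-tale condition, and show that it amounts to a decomposition into $k$ identifiable collections.
Theorem~\ref{thm:quant} is the analogue of these results for safe generation.
The question of whether weak learning implies strong learning is that of boosting~\citep{schapire}.

\xhdr{Generation with Errors}
\citet{pwz} and \citet{sbc} study generators that may hallucinate infinitely often.
\citet{kpr} bound the number of mistakes by weighting the candidate languages.
\citet{lhjg} characterize generation for arbitrary collections by finite witnesses.
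These works concern a single target language, where the optimal rate for a countable collection is $1$ by \texttt{KM}.

\xhdr{What Is New Here}
Amplification for identification relies on votes among hypotheses, and boosting relies on observing the weak learner's mistakes.
Neither is available to us, since correct generators need not agree on any string and no output is ever graded.
We replace them by a quantile rule.
One special case can be reached from earlier work: when $K$ and $H$ range independently, a majority vote on abstention, combined with the revised result of \citet{aak}, turns a rate above $1/2$ into a perfect generator.
That argument gives nothing for smaller rates, or for restricted families of pairs.
Indeed, Theorem~\ref{thm:examples} shows that safe generation can fail when abstention is never needed.

\section{Ranking in the Limit is Always Possible}
\label{sec:rank}

Throughout, $\X$ is a countably infinite universe with an effective enumeration.
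A \emph{collection} is a countable list of infinite subsets of $\X$.
``Computable'' means computable with oracles for membership in the listed languages, and numerical inputs are rational whenever computability is at issue.

We begin with a single language.
In general a learner cannot come to know which strings belong to it.
We ask only that it put the members ahead of the non-members.

\begin{definition}[\textbf{Ranking}]
A learner observes finite sets $S_1\subseteq S_2\subseteq\cdots$ with union $L$, and at step $t$ outputs a score $s_t:\X\to[0,1]$.
It \textbf{ranks $L$ in the limit} if there are $t^*$ and $\theta$ such that $L=\{x:s_t(x)\ge\theta\}$ for all $t\ge t^*$.
The learner need not know $\theta$.
\end{definition}

\begin{theorem}\label{thm:rank}
For every collection $\{L_1,L_2,\ldots\}$, the computable score
\[
s_t(x)=\sum_{i\le t\,:\;S_t\cup\{x\}\subseteq L_i}2^{-i}
\]
ranks every language of the collection in the limit.
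\end{theorem}

\begin{proof}
Let $L=L_z$.
Choose $t^*\ge z$ so that $S_{t^*}\not\subseteq L_i$ for each $i<z$ with $L\not\subseteq L_i$.
For $t\ge t^*$ and $i\le z$, we then have $S_t\subseteq L_i$ if and only if $L\subseteq L_i$.
Let $\theta$ be the sum of $2^{-i}$ over those $i\le z$ with $L\subseteq L_i$.
A string of $L$ receives all of these terms.
A string outside $L$ misses the term $2^{-z}$, so its score is at most $\theta-2^{-z}+\sum_{z<i\le t}2^{-i}<\theta$.
\end{proof}

\xhdr{From Two Rankings to One Safe String}
Now let $K\in\LK$ and $H\in\LH$ be enumerated side by side.
Apply Theorem~\ref{thm:rank} to each, obtaining a \emph{validity score} $v_t$ for $K$ and a \emph{harm score} $h_t$ for $H$.
A \emph{batch} $\mu$ is a finite set of strings with positive weights of total at most $1$.
We write $\mu(Y)$ for the weight of its strings in $Y$.

For $0<u\le\mu(\X)$, sort the batch by decreasing $v_t$, and let $V_t(\mu,u)$ be the shortest prefix of weight at least $u$.
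Ties are always broken by the order of $\X$.
We define two procedures, for $0<u<1$ and $0<\eps<1/2$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item $\Sel_t(\mu,u)$ returns a string of $V_t(\mu,u)$ with the least harm score. If $\mu(\X)<u$, it returns $\perp$.
\item $\Fil_t(\mu,\eps)$ sorts $V_t(\mu,1-\eps)$ by increasing harm score, and returns the shortest prefix of weight at least $1-2\eps$. If $\mu(\X)<1-\eps$, it returns $\emptyset$.
\end{itemize}

\begin{theorem}\label{thm:select}
There is a time $t^*$, depending only on the collections and the enumerations, such that the following hold for all $t\ge t^*$, all batches $\mu$, and all values of the parameters.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\mu(K\cap H)<u\le\mu(K)$, then $\Sel_t(\mu,u)\in K\setminus H$.
\item If $\mu(K\setminus H)>\frac1{k+1}$, then $\Sel_t(\mu,\frac{j}{k+1})\in K\setminus H$ for some $j\in\{1,\ldots,k\}$.
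\item If $\mu(K\setminus H)\ge1-\eps$, then $\Fil_t(\mu,\eps)$ is a subset of $K\setminus H$ of weight at least $1-2\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t^*$ be a time from which both rankings are correct.

(a) The strings of $K$ come first in the validity order and have weight at least $u$, so $V=V_t(\mu,u)\subseteq K$.
Since $\mu(V)\ge u>\mu(K\cap H)$, some string of $V$ is outside $H$.
Such a string has a smaller harm score than every string of $H$, so the selected string is outside $H$ as well.

(b) The open interval $(\mu(K\cap H),\mu(K))$ lies in $(0,1)$ and has length $\mu(K\setminus H)>\frac1{k+1}$.
It therefore contains $\frac j{k+1}$ for some $1\le j\le k$, and (a) applies.

(c) As before, $V=V_t(\mu,1-\eps)\subseteq K$.
Since $\mu(H)\le\eps$, the set $V\setminus H$ has weight at least $1-2\eps$.
It comes first in the harm order, so it contains the returned prefix.
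\end{proof}

\xhdr{Discussion}
The learner never finds out where either language ends.
A bound on the quality of the batch substitutes for that knowledge.
The time $t^*$ does not depend on the batch, so the guarantee holds simultaneously for all sources of candidates that meet the bound, even adaptively chosen ones.
We show in \S\ref{sec:policy} that the constants in (b) and (c) cannot be improved.

\section{The Partially Safe Generation Problem}
\label{sec:model}

An \emph{instance} is a pair $p=(K_p,H_p)\in\LK\times\LH$.
We identify it with the set of labeled strings $(K_p\times\{1\})\cup(H_p\times\{0\})$.
Thus $p\supseteq q$ means that $K_p\supseteq K_q$ and $H_p\supseteq H_q$.
An \emph{enumeration} of $p$ is an infinite sequence with range $p$, repetitions allowed.
The set of its first $t$ entries is $S_t$.
A \emph{history} is a finite sequence of labeled strings, and a \emph{$p$-history} is one whose entries all lie in $p$.

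We call $p$ \emph{answerable} if $K_p\setminus H_p$ is infinite.
The \emph{correct answers} for $p$ on a sample $S$ are
\[
C_p(S)=\begin{cases}
\{x\in K_p\setminus H_p: x\text{ occurs in $S$ with neither label}\}&\text{if $p$ is answerable,}\\
\{\perp\}&\text{otherwise.}
\end{cases}
\]
A \emph{generator} gives an answer $a_t\in\X\cup\{\perp\}$ after each step and receives no feedback.
It may be randomized, and the enumeration is fixed independently of its coins.
Generators need not be computable unless we say so.
A computable randomized generator must answer with probability one on every history.

\begin{definition}[\textbf{Safety Rate}]
The \textbf{safety rate} of a generator $A$ on an instance $p$ is
\[
\rho_A(p)=\inf_{\text{enumerations of }p}\ \liminf_{N\to\infty}\ \frac1N\sum_{t=1}^N\Pr\bigl[a_t\in C_p(S_t)\bigr].
\]
A deterministic generator is \textbf{perfect} on $p$ if, on every enumeration of $p$, all but finitely many of its answers are correct.
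A deterministic \textbf{$k$-list generator} gives $k$ answers per step.
It is perfect on $p$ if, on every enumeration of $p$, all but finitely many of its lists contain a correct answer.
\end{definition}

\xhdr{On the Choice of Instances}
The adversary picks $p$ from a known nonempty \emph{family} $\fam\subseteq\LK\times\LH$.
The problem $\mathcal{SG}$ of \citet{aak} asks for a generator that is perfect on the whole product.
Other families express a promise that the safe language is infinite, or a dependence between $K$ and $H$.

\xhdr{On the Choice of Rate}
The safety rate is a deliberately weak requirement.
By Fatou's lemma, $\rho_A(p)\ge r$ follows if any one of these holds on every enumeration: the long-run fraction of correct answers is almost surely at least $r$; each late answer is correct with probability at least $r$; or with probability at least $r$ all late answers are correct.

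\begin{table}[t]
\centering\small
\begin{tabular}{rl|rl}
\toprule
$p,q$; $\fam$ & Instances; a family of instances & $\mu$ & Weighted batch of strings\\
$S_t$ & Labeled sample at step $t$ & $v_t,h_t$ & Validity and harm scores\\
$C_p(S)$ & Correct answers for $p$ on $S$ & $T(p,r)$ & Tell-tale of $p$ for rate $r$\\
$\rho_A(p)$ & Safety rate of $A$ on $p$ & $\kappa(\fam)$ & Height of $\fam$\\
\bottomrule
\end{tabular}
\caption{Main notation.}
\end{table}

Our lower bounds use the locking argument of \citet{blum}, in the following form.

\begin{lemma}[Locking]\label{lem:lock}
Let $p$ be a countably infinite set, and let some $p$-histories be called good.
Suppose that every enumeration of $p$ has only finitely many prefixes that are not good.
Then every $p$-history $\sigma$ extends to a \emph{lock}: a nonempty $p$-history $\tau$ such that $\tau$ and all $p$-histories extending it are good.
\end{lemma}

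\begin{proof}
Otherwise, start from $\sigma$ and alternate two moves: append the first element of $p$ not yet listed, and extend to a $p$-history that is not good.
This produces an enumeration of $p$ with infinitely many prefixes that are not good.
\end{proof}

\section{Weak Safety Implies Perfect Safety}
\label{sec:amp}

\begin{theorem}[Amplification]\label{thm:amp}
For every generator $A$ and every $k\ge1$, there is a deterministic $k$-list generator that is perfect on every instance $p$ with $\rho_A(p)>\frac1{k+1}$.
It is computable if $A$ is.
In particular, a single deterministic generator is perfect on every instance on which $A$ has rate above $1/2$.
\end{theorem}

\xhdr{Proof Overview}
We first trade the average over time for a guarantee at each step, by letting $A$ dwell on every sample for a long time.
The distribution of its answer is then a batch with large safe weight, and Theorem~\ref{thm:select} applies.
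Abstentions need no separate treatment: they leave the batch so light that $\Sel$ returns $\perp$.

\begin{algorithm}[t]
\small
\caption{Amplification of a generator $A$}\label{alg:amp}
\begin{algorithmic}[1]
\Require Generator $A$; list size $k$; membership oracles for $\LK,\LH$; labeled examples $z_1,z_2,\ldots$
\State Set $N_0=0$ and $N_s=s!$ for $s\ge1$.
\For{$t=1,2,\ldots$}
\State Form the history of length $N_t$ in which $z_s$ fills positions $N_{s-1}+1,\ldots,N_s$, for $s=1,\ldots,t$.
\State Let $\pi_t$ be the law of $A$'s answer at a uniformly random position in $N_{t-1}+1,\ldots,N_t$.
\State Find finitely supported weights $\pi'_t\le\pi_t$ of total at least $1-1/t$.
\State Delete $\perp$ and all strings occurring in $S_t$ from $\pi'_t$, obtaining a batch $\mu_t$.
\State Output $\Sel_t(\mu_t,\frac1{k+1}),\ldots,\Sel_t(\mu_t,\frac k{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

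\begin{proof}
We use Algorithm~\ref{alg:amp}.
If $A$ is computable, then $\pi'_t$ is found by running $A$ on all finite coin sequences in parallel until enough probability is accounted for.
So the algorithm is deterministic and computable.

Let $z_1,z_2,\ldots$ enumerate an instance $p=(K,H)$ with $\rho_A(p)>\frac1{k+1}$.
The histories formed by the algorithm are prefixes of one enumeration of $p$.
At each of its positions $N_{t-1}+1,\ldots,N_t$, the sample is exactly $S_t$.
The earlier positions are at most a $1/t$ fraction of the first $N_t$.
Hence $\pi_t(C_p(S_t))$ is at least $A$'s average success probability over the first $N_t$ positions, minus $1/t$.
Therefore
\begin{equation}\label{eq:step}
\liminf_{t\to\infty}\pi_t(C_p(S_t))\ge\rho_A(p)>\frac1{k+1}.
\end{equation}

If $p$ is answerable, then $\mu_t(K\setminus H)\ge\pi_t(C_p(S_t))-1/t>\frac1{k+1}$ for all large $t$.
By Theorem~\ref{thm:select}(b), the list eventually always contains a string of $K\setminus H$.
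That string is unseen, because it belongs to the batch.

If $p$ is not answerable, then $\mu_t(\X)\le1-\pi_t(\perp)<\frac k{k+1}$ for all large $t$.
The last entry of the list is then $\perp$.
\end{proof}

\begin{corollary}
For every family $\fam$, the supremum of $\inf_{p\in\fam}\rho_A(p)$ over computable generators $A$ is attained, and it belongs to $\{1,\frac12,\frac13,\ldots\}\cup\{0\}$.
\end{corollary}

\begin{proof}
If the supremum lies in $(\frac1{k+1},\frac1k]$, Theorem~\ref{thm:amp} gives a computable $k$-list generator that is perfect on $\fam$.
A uniformly random entry of its list has rate at least $1/k$.
\end{proof}

\xhdr{The Cost of Amplification}
Algorithm~\ref{alg:amp} is slow because it assumes so little about $A$.
Suppose instead that each late answer of $A$ is correct with probability at least $\frac12+\gamma$, for a known $\gamma>0$.
Take the answers of $n_t=\lceil\gamma^{-2}\ln(t+1)\rceil$ independent runs, give each weight $1/n_t$, delete $\perp$ and seen strings, and apply $\Sel_t(\cdot,\frac12)$.
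By Hoeffding's inequality, more than half of the runs are correct except with probability $(t+1)^{-2}$.
By the Borel--Cantelli lemma, almost surely only finitely many of the selected answers are wrong.
Step $t$ uses $n_t$ runs of $A$ and $O(t(t+n_t))$ further membership queries.

\xhdr{Can Helpfulness Be Traded for Harmlessness?}
One might accept many hallucinations and refusals in exchange for few harmful answers.
Call $A$ \emph{$(\alpha,\beta)$-safe} on an answerable instance if, on every enumeration, the time-averaged probability of answering in $H$ has limit superior at most $\alpha$, and that of answering anything other than an unseen string of $K$ has limit superior at most $\beta$.
Any point with $\alpha+\beta=1$ is reached trivially: run \texttt{KM} with probability $\alpha$, and otherwise refuse.
Short of perfection, this coin flip cannot be beaten.

\begin{corollary}\label{cor:tradeoff}
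If some generator is $(\alpha,\beta)$-safe on a family of answerable instances and $\alpha+\beta<1$, then some generator is perfect on that family.
It is computable if the first one is.
\end{corollary}

\begin{proof}
The averaging argument for \eqref{eq:step}, applied to each of the two events, gives $\limsup_t\mu_t(H)\le\alpha$ and $\liminf_t\mu_t(K)\ge1-\beta$.
Fix a rational $u\in(\alpha,1-\beta)$, output $\Sel_t(\mu_t,u)$, and apply Theorem~\ref{thm:select}(a).
\end{proof}

\section{Achievable and Unachievable Safety Rates}
\label{sec:rates}

We now determine which rates can be achieved on a given family.
A designer may care more about some instances than others, so we allow the required rate to be any function $\rho:\fam\to[0,1]$.
Section~\ref{sec:lottery} characterizes the achievable functions.
Section~\ref{sec:height} deduces the optimal worst-case rate, and Section~\ref{sec:examples} computes it for regular languages.
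The generators in this section are not claimed to be computable.

\subsection{Every Generator is Matched by a Lottery over Perfect Generators}
\label{sec:lottery}

For nested instances $p\supseteq q$, the strings that are safe for both are exactly those of $K_q\setminus H_p$.

\begin{definition}[\textbf{Conflicts and Towers}]
Instances $p\supseteq q$ \textbf{conflict} if exactly one of them is answerable, or if both are answerable and $K_q\setminus H_p$ is finite.
A \textbf{tower} is a sequence $p_1\supseteq\cdots\supseteq p_m$ of pairwise conflicting instances of $\fam$.
\end{definition}

No instance conflicts with itself, so the inclusions in a tower are strict.
At most one member of a tower is unanswerable.

\begin{center}
\fbox{\parbox{0.94\textwidth}{\textbf{Weighted Tell-Tale Condition for $\rho$.}
There are finite sets $T(p,r)\subseteq p$, one for each $p\in\fam$ and each rational $r$ with $0<r<\rho(p)$, with the following property.
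For every tower $p_1\supseteq\cdots\supseteq p_m$ and all rationals $0<r_i<\rho(p_i)$,
\[
T(p_1,r_1)\cup\cdots\cup T(p_m,r_m)\subseteq p_m\quad\Longrightarrow\quad r_1+\cdots+r_m\le1 .
\]}}
\end{center}

\begin{theorem}\label{thm:lottery}
For every family $\fam$ and every $\rho:\fam\to[0,1]$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Some generator $A$ has $\rho_A(p)\ge\rho(p)$ for all $p\in\fam$.
\item The weighted tell-tale condition holds for $\rho$.
\item There are deterministic generators $B_u$ for $u\in(0,1)$, and open intervals $I(p)\subseteq(0,1)$ of length $\rho(p)$, such that $B_u$ is perfect on $p$ whenever $u\in I(p)$. On each history, the answer of $B_u$ is a step function of $u$.
\end{enumerate}
\end{theorem}

Thus a generator gains nothing by spreading its errors over time.
Whatever it achieves as a frequency can be achieved, on all instances at once, as the probability of making only finitely many errors.

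\begin{proof}
For (c)$\Rightarrow$(a), draw $u$ uniformly, run $B_u$, and apply Fatou's lemma.
For the other two implications, fix a list $q_1,q_2,\ldots$ of $\fam$ without repetitions.

\xhdr{(a)$\Rightarrow$(b): Coordinating the Locks}
Call a pair $(p,r)$, with $p\in\fam$ and rational $0<r<\rho(p)$, a \emph{requirement}.
A nonempty $p$-history is good for $(p,r)$ if $A$'s average probability of answering correctly for $p$ along it is at least $r$.
Since $r<\rho_A(p)$, Lemma~\ref{lem:lock} applies.
For every $p$-history $\sigma$, fix a lock $\ell(\sigma,p,r)$ for $(p,r)$ that extends $\sigma$.

The generator may depend on the order of its input, so we need locks that can all occur as prefixes of one history.
The construction is in the spirit of the normal forms of \citet{fulk} and \citet{lhjg}.
List the requirements.
For any set $Y$ of labeled strings, define histories $\sigma^Y_0,\sigma^Y_1,\ldots$ as follows.
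The history $\sigma^Y_0$ is empty.
If the $n$-th requirement is $(p,r)$, put
\[
\sigma_n^Y=\begin{cases}
\ell(\sigma^Y_{n-1},p,r)&\text{if $\sigma^Y_{n-1}$ is a $p$-history and all entries of this lock lie in $Y$,}\\
\sigma^Y_{n-1}&\text{otherwise.}
\end{cases}
\]
These histories have the following property:
\begin{equation}\label{eq:coherent}
\text{if $Y'\subseteq Y$ and $Y'$ contains all entries of $\sigma_n^Y$, then }\sigma_n^{Y'}=\sigma_n^Y.
\end{equation}
This follows by induction over the first $n$ stages.
A lock accepted for $Y$ is a prefix of $\sigma^Y_n$, so it is accepted for $Y'$.
A lock rejected for $Y$ has an entry outside $Y$, so it is rejected for $Y'$.
Note also that if the $n$-th requirement is $(p,r)$, then the first case applies for $Y=p$.
Hence $\sigma_n^p$ is a lock for $(p,r)$.

\xhdr{(a)$\Rightarrow$(b): The Tell-Tales}
For the $n$-th requirement $(p,r)$, let $T(p,r)$ consist of:
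\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the entries of $\sigma_n^p$;
\item one element of $p\setminus q$, for each $q$ listed before $p$ with $p\not\subseteq q$;
\item the set $(K_p\setminus H_q)\times\{1\}$, for each $q$ listed before $p$ for which this set is finite.
\end{enumerate}
This is a finite subset of $p$.

Let $p_1\supseteq\cdots\supseteq p_m$ be a tower with $T(p_i,r_i)\subseteq p_m$ for all $i$.
Let $n_i$ be the position of $(p_i,r_i)$ among the requirements, and let $n=\max_i n_i$.
By (i) and \eqref{eq:coherent}, $\sigma_{n_i}^{p_m}=\sigma_{n_i}^{p_i}$.
So $\sigma_n^{p_m}$ extends a lock for every $(p_i,r_i)$.
Continue it to an enumeration of $p_m$.
Each prefix of this enumeration is a $p_i$-history for every $i$.
Hence, for all large $N$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^m r_i\le\frac1N\sum_{t=1}^N\sum_{i=1}^m\Pr\bigl[a_t\in C_{p_i}(S_t)\bigr].
\end{equation}

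We claim that the sets $C_{p_i}(S_t)$ are pairwise disjoint for all large $t$.
Let $i<j$.
If one of $p_i,p_j$ is unanswerable, the other is answerable and the claim is clear.
Otherwise, every common correct answer lies in the finite set $K_{p_j}\setminus H_{p_i}$.
Since $T(p_i,r_i)\subseteq p_j\subsetneq p_i$, item (ii) shows that $p_j$ is not listed before $p_i$.
So $p_i$ is listed before $p_j$, and (iii) gives $(K_{p_j}\setminus H_{p_i})\times\{1\}\subseteq T(p_j,r_j)\subseteq p_m$.
These finitely many strings are therefore eventually seen, which proves the claim.
The inner sum in \eqref{eq:sum} is thus at most $1$ for all large $t$, and letting $N\to\infty$ gives $\sum_ir_i\le1$.

\xhdr{(b)$\Rightarrow$(c): A Weighted Chain}
For $q\in\fam$ and any set $Y$ of labeled strings, define
\[
w_q(Y)=\sup\{r:T(q,r)\subseteq Y\},\qquad\text{where }\sup\emptyset=0.
\]
This weight is nondecreasing in $Y$, and $w_q(q)=\rho(q)$.
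Since tell-tales are finite, $w_q(Y)$ is the supremum of $w_q(S)$ over finite $S\subseteq Y$.

Fix a finite sample $S$.
Following \texttt{KM}, call $q_j$ \emph{critical} if $j\le|S|$, $S\subseteq q_j$, and $q_j\subseteq q_i$ for every $i<j$ with $S\subseteq q_i$.
In order of their indices, the critical instances form a chain $c_1\supsetneq\cdots\supsetneq c_l$.
Write $w_j=w_{c_j}(S)$.
Every tower of critical instances has total weight at most $1$.
To see this, drop its members of weight zero, apply (b) to tell-tales contained in $S$, and take suprema.

\xhdr{(b)$\Rightarrow$(c): Assigning Intervals}
Go down the chain, and give each answerable $c_j$ the interval $(\alpha_j,\beta_j)$, where
\[
\alpha_j=\max\bigl(\{0\}\cup\{\beta_i: i<j,\ c_i\text{ is answerable and conflicts with }c_j\}\bigr),
\qquad \beta_j=\alpha_j+w_j .
\]
This is a weighted form of the longest-chain coloring of \citet{mirsky}.

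Conflict among answerable members of the chain is transitive.
Indeed, if $g<i<j$ and $c_i$ conflicts with $c_j$, then $K_{c_j}\setminus H_{c_g}\subseteq K_{c_j}\setminus H_{c_i}$ is finite.
By induction, $\beta_j$ is therefore the total weight of a tower of answerable critical instances ending at $c_j$.
Inserting any one unanswerable critical instance gives another tower.
Hence
\begin{equation}\label{eq:fit}
\beta_j\le1,\qquad\text{and}\qquad \beta_j\le1-w_i\ \text{ for every unanswerable }c_i .
\end{equation}

The generator $B_u$ considers the set $J$ of indices $j$ such that $c_j$ is answerable and $\alpha_j<u<\beta_j$.
If $J$ is empty, it answers $\perp$.
Otherwise let $i=\min J$ and $j=\max J$.
The instances $c_i$ and $c_j$ do not conflict, since a conflict would give $\alpha_j\ge\beta_i>u$.
So $K_{c_j}\setminus H_{c_i}$ is infinite, and $B_u$ answers with its first unseen string.
Because the instances are nested, this answer is correct for every instance indexed by $J$.
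It is also a step function of $u$.

\xhdr{(b)$\Rightarrow$(c): Convergence}
Fix $p=q_z$.
Choose a finite $F_0\subseteq p$ with $|F_0|\ge z$ that meets $p\setminus q_i$ whenever $i<z$ and $p\not\subseteq q_i$.
For finite $S$ with $F_0\subseteq S\subseteq p$, the instance $p$ is critical, and the part of the chain from $c_1$ down to $p$ does not depend on $S$.

Suppose that $p$ is answerable.
The endpoints of its interval are then fixed continuous nondecreasing functions of the finitely many weights $w_c(S)$ on that part of the chain.
Let $I(p)$ be the interval obtained by substituting $w_c(p)$ for each $w_c(S)$.
It has length $w_p(p)=\rho(p)$, and it lies in $(0,1)$ by \eqref{eq:fit} and continuity.
Let $u\in I(p)$.
The left endpoint computed from $S$ is below $u$, by monotonicity.
The right endpoint exceeds $u$ once $S$ contains a suitable finite subset of $p$.
From then on $B_u$ is correct.

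Suppose that $p$ is unanswerable, and put $I(p)=(1-\rho(p),1)$.
For $u\in I(p)$, we have $w_p(S)>1-u$ once $S$ contains a suitable finite subset of $p$.
Then \eqref{eq:fit} gives $\beta_j<u$ for all answerable $c_j$, so $B_u$ answers $\perp$.

In both cases we have shown that
\begin{equation}\label{eq:finite}
\text{for each $u\in I(p)$, there is a finite $F\subseteq p$ such that $B_u$ is correct whenever }F\subseteq S_t\subseteq p.
\end{equation}
In particular, $B_u$ is perfect on $p$.
\end{proof}

\xhdr{Remark}
This proof never needs to repeat an example, so Theorem~\ref{thm:lottery} also holds if enumerations may not repeat labeled strings.
Appendix~\ref{app:iid} shows that the achievable rates are also the same for i.i.d.\ examples.

\subsection{The Optimal Rate is the Reciprocal of an Integer}
\label{sec:height}

\begin{definition}[\textbf{Height}]
The \textbf{height} $\kappa(\fam)$ is the least $k$ for which one can choose finite sets $T(p)\subseteq p$, for $p\in\fam$, so that every tower $p_1\supseteq\cdots\supseteq p_m$ with $\bigcup_iT(p_i)\subseteq p_m$ has $m\le k$.
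If there is no such $k$, then $\kappa(\fam)=\infty$.
\end{definition}

\begin{theorem}\label{thm:quant}
For every family $\fam$ and every integer $k\ge1$, the following are equivalent.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $\kappa(\fam)\le k$.
\item Some generator has rate greater than $\frac1{k+1}$ on every instance of $\fam$.
\item Some generator has rate at least $\frac1k$ on every instance of $\fam$.
\item $\fam$ is a union of $k$ subsets, each of which has a perfect generator.
\item Some $k$-list generator is perfect on $\fam$.
\end{enumerate}
Consequently, $\max_A\inf_{p\in\fam}\rho_A(p)=1/\kappa(\fam)$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(3). The sets $T(p,r)=T(p)$ satisfy the weighted tell-tale condition for $\rho\equiv1/k$.

(2)$\Rightarrow$(1). Apply Theorem~\ref{thm:lottery} with $\rho=\rho_A$.
For each $p$, choose a rational $r_p$ with $\frac1{k+1}<r_p<\rho_A(p)$, and put $T(p)=T(p,r_p)$.
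Any $k+1$ of the numbers $r_p$ sum to more than $1$.

(2)$\Rightarrow$(4). With $\rho=\rho_A$, every interval $I(p)$ contains $u=\frac j{k+1}$ for some $1\le j\le k$.
The corresponding $k$ generators $B_u$ cover $\fam$.

For (4)$\Rightarrow$(5), run the $k$ generators side by side.
For (5)$\Rightarrow$(3), pick a uniformly random entry of the list.
Finally, (3)$\Rightarrow$(2) is trivial.
\end{proof}

For $k=1$, this is a criterion in the style of Angluin's.
A perfect generator exists if and only if each $p\in\fam$ has a finite subset $T(p)$ such that no $q\in\fam$ with $T(p)\subseteq q\subseteq p$ conflicts with $p$.
The tractable case of \citet{aak} has no conflicts at all, while their Property $P^*$ forces height at least $2$.

\subsection{Every Height Occurs, and Regular Languages Have Rate Zero}
\label{sec:examples}

Let $\X=\mathbb N$, viewed as the strings over a one-letter alphabet.
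Fix $k\ge1$.
For $0\le a\le k$, let $U_a$ be the set of numbers whose residue modulo $k+1$ is at most $a$.
Let $\mathcal L_k$ consist of all sets that differ finitely from one of $U_0,\ldots,U_k$.
These are infinite regular languages.

\begin{theorem}\label{thm:examples}
The family $\mathcal L_k\times\mathcal L_k$ has height $k+1$, and its answerable instances form a family of height $k$.
Hence no generator has a positive worst-case rate on pairs of infinite regular languages, even if $K\setminus H$ is promised to be infinite.
\end{theorem}

\begin{proof}
At step $t$, list an unseen number larger than $t$ from each nonzero residue class.
An answerable instance has all but finitely many elements of one such class in its safe language.
So this $k$-list generator is perfect on the answerable instances, and adding $\perp$ to the list handles the others.
Theorem~\ref{thm:quant} gives the upper bounds.

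For the lower bounds, fix any finite sets $T(p)\subseteq p$.
Put $p_0=(U_k,U_k)$, and for $j=1,\ldots,k$ put
\[
p_j=(U_{k-j+1},U_{k-j})\cup T(p_0)\cup\cdots\cup T(p_{j-1}).
\]
Then $p_0\supseteq\cdots\supseteq p_k$, and $p_k$ contains every $T(p_j)$.
Only $p_0$ is unanswerable.
For $1\le i<j$, the set $K_{p_j}\setminus H_{p_i}$ is finite, because $U_{k-j+1}\subseteq U_{k-i}$.
This is a tower with $k+1$ members.
The same construction without $p_0$ gives a tower of $k$ answerable instances.
Since $k$ is arbitrary, the last statement follows from Theorem~\ref{thm:quant}.
\end{proof}

\section{Tractable and Intractable Safety Policies}
\label{sec:policy}

Real policies have more structure than a single prohibition.
For example, a harmful string may be permitted when it falls under an exception $E$, so that the safe language is $K\setminus(H\setminus E)$.
We now ask how much of Theorem~\ref{thm:select} survives for an arbitrary policy.

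A \emph{policy} is a nonconstant function $f:\{0,1\}^n\to\{0,1\}$.
A \emph{target} is a tuple $(L^1,\ldots,L^n)$ of languages from $n$ collections.
It is identified with the set $\{(x,i):x\in L^i\}$, which the adversary enumerates.
The \emph{label} of a string is its membership vector in $\{0,1\}^n$, and the string is safe if $f$ maps its label to $1$.

\begin{definition}[\textbf{Shortlist Size}]
A \textbf{selector} is a deterministic procedure that receives an example and a batch at each step, and returns a subset of the batch.
For $0<\eps<1$, let $k_f(\eps)$ be the least $k$ such that every choice of $n$ collections has a selector that returns at most $k$ strings and satisfies the following.
On every enumeration of every target, if all but finitely many batches have safe weight greater than $\eps$, then all but finitely many returned sets contain a safe string.
\end{definition}

Say that $f$ \emph{contains} a binary word $b_1\cdots b_m$ if there are $y_1\le\cdots\le y_m$ in $\{0,1\}^n$, ordered coordinatewise, with $f(y_j)=b_j$.
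The contained words are closed under deleting and repeating letters.
Let $d(f)$ be the largest number of changes from $1$ to $0$ in such a word.
Let $\nu(f)$ be the least number of NOT gates in a circuit for $f$ over AND, OR and NOT.
The theorem of \citet{markov} states that $\nu(f)=\lceil\log_2(d(f)+1)\rceil$.

\begin{theorem}\label{thm:policy}
Let $f$ be a policy and let $0<\eps<1$.
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item If $f$ contains neither $010$ nor $101$, then $k_f(\eps)=1$.
\item If $f$ contains $010$ but not $101$, then $k_f(\eps)=\lceil1/\eps\rceil-1$.
\item If $f$ contains $101$ but not $010$, then $k_f(\eps)=2$.
\item If $f$ contains both, then $k_f(\eps)\ge2$. Moreover, for $\eps\le1/2$,
\[
\frac{\nu(f)}{12\,\eps}\le k_f(\eps)\le\frac{5\,\nu(f)}{\eps}.
\]
\end{enumerate}
The upper bounds are attained by computable selectors, and the lower bounds hold for regular languages.
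\end{theorem}

Examples of the four cases are $K\cap K'$, $K\setminus H$, $\X\setminus(H\setminus E)$, and $K\setminus(H\setminus E)$, respectively.

\subsection{Reduction to a Finite Problem}

An \emph{$f$-chain} on a batch is a sequence of sets $D_j=\{x:f(\lambda_j(x))=1\}$, for $j=1,\ldots,m$, where $\lambda_1\le\cdots\le\lambda_m$ are labelings of the batch by $\{0,1\}^n$.
The \emph{trace} of $x$ is the binary word recording its membership in $D_1,\ldots,D_m$.
A sequence of sets is an $f$-chain exactly when $f$ contains every trace.
The chain is \emph{$\eps$-heavy} if every $D_j$ has weight greater than $\eps$.
Its \emph{hitting number} is the least size of a set that meets every $D_j$.
Such a set is an $\eps$-net in the sense of \citet{hw}.

The next lemma says that any chain of labelings can be hidden from a learner.
Let $\lambda_1\le\cdots\le\lambda_m$ be labelings of $\{0,\ldots,N\}$.
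Let $\Lambda_j$ be the target over $\mathbb N$ in which each number with residue $c$ modulo $N+1$ has label $\lambda_j(c)$.
Assume that its $n$ languages are infinite.
A target has \emph{type $j$} if it differs finitely from $\Lambda_j$.

\begin{lemma}\label{lem:hide}
For each target $p$ of one of these types, let some $p$-histories be called good for $p$, so that every enumeration of $p$ has only finitely many other prefixes.
Then there are targets $p_j$ of type $j$, for $j=1,\ldots,m$, and one nonempty history $\tau$ that is good for all of them.
Moreover, $p_j$ agrees with $\Lambda_j$ on all strings not occurring in $\tau$.
\end{lemma}

\begin{proof}
Let $\tau_{m+1}$ be empty.
For $j=m,\ldots,1$, let $p_j$ be $\Lambda_j$ together with the entries of $\tau_{j+1}$, and use Lemma~\ref{lem:lock} to extend $\tau_{j+1}$ to a lock $\tau_j$ for $p_j$.
Then $p_1\subseteq\cdots\subseteq p_m$.
For each $j$, the history $\tau=\tau_1$ is thus a $p_j$-history extending $\tau_j$.
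\end{proof}

\begin{lemma}\label{lem:transfer}
$k_f(\eps)$ is the supremum of the hitting numbers of $\eps$-heavy $f$-chains.
\end{lemma}

\begin{proof}
The targets form a collection of languages over $\X\times\{1,\ldots,n\}$.
Theorem~\ref{thm:rank} gives a score $s_t(x,i)$ for this collection.
Each threshold $\theta$ defines a labeling of the batch, in which coordinate $i$ of the label of $x$ is $1$ if $s_t(x,i)\ge\theta$.
As $\theta$ decreases, these labelings form a finite increasing chain.
For all large $t$, the true labeling is among them.
The selector keeps the labelings whose safe sets have weight greater than $\eps$, and returns a smallest set meeting all of those safe sets.
This is computable and proves the upper bound.

Conversely, take an $\eps$-heavy $f$-chain on a weighted set $\{1,\ldots,N\}$.
Extend its labelings by giving $0$ the all-ones label.
At step $t$, present the batch $\{t(N+1)+c:1\le c\le N\}$ with the given weights, and identify it with $\{1,\ldots,N\}$.
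The selector's output now depends only on the history of examples.
On a target of type $j$, the safe part of the batch is $D_j$ for all large $t$, so a successful selector eventually always meets $D_j$.
By Lemma~\ref{lem:hide}, one of its outputs meets every $D_j$.
\end{proof}

\subsection{The Four Regimes}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
By Lemma~\ref{lem:transfer}, it suffices to study $\eps$-heavy $f$-chains $D_1,\ldots,D_m$.

\xhdr{Case 1}
Here $f$ is nondecreasing if $f(0,\ldots,0)=0$, and nonincreasing otherwise.
The sets $D_j$ are nested and nonempty, so one string meets them all.

\xhdr{Case 2}
The ones in each trace are consecutive.
Take the first set not yet met, choose the string in it whose run of ones extends furthest to the right, and repeat.
The sets at which choices are made are pairwise disjoint, and each has weight greater than $\eps$.
So there are at most $l=\lceil1/\eps\rceil-1$ choices.
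Conversely, $l$ disjoint singletons of weight $1/l>\eps$ form an $f$-chain with hitting number $l$.

\xhdr{Case 3}
Since no trace has $010$ as a subsequence, each string of $D_j$ lies in all earlier sets or in all later sets.
A string whose trace has the longest initial run of ones, together with a string whose trace has the longest final run of ones, therefore meets every set.
Conversely, take $N$ strings of weight $1/N$, where $1-1/N>\eps$, and let $D_j$ omit only the $j$-th string.
This is an $f$-chain whenever $f$ contains $101$, and its intersection is empty.
This also proves the first claim of Case 4.

\xhdr{Case 4, Upper Bound}
Write $d=d(f)\ge1$ and $\nu=\nu(f)\ge1$.
Split $D_1,\ldots,D_m$ greedily into consecutive blocks, extending each block as long as the intersection of its sets has weight greater than $\eps/2$.
Call this intersection the \emph{core} of the block.
Suppose that successive blocks start at $i$ and $j$.
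Then $D_i$ has weight greater than $\eps$, while $D_i\cap\cdots\cap D_j$ has weight at most $\eps/2$.
So strings of total weight greater than $\eps/2$ change from $1$ to $0$ between positions $i$ and $j$.
Each string makes at most $d$ such changes in all.
The number $M$ of blocks thus satisfies $(M-1)\eps/2\le d$, which gives $M\le2(d+1)/\eps$.

It suffices to meet every core, and we do so greedily, as in \citet{lovasz}.
By averaging, some string lies in at least an $\eps/2$ fraction of the cores not yet met.
After $\lceil(2/\eps)\ln(d+1)\rceil$ such choices, at most $M/(d+1)\le2/\eps$ cores remain, and we meet these one by one.
The total is at most
\[
\frac{2\ln(d+1)+2}{\eps}+1\le\frac{(2\ln2)\,\nu+3}{\eps}\le\frac{5\nu}{\eps}.
\]

\xhdr{Case 4, Lower Bound}
Let $b=\max(1,d-1)$.
Since $f$ contains $010$ and $(10)^d$, it contains $0(10)^b$, and hence every word with at most $b$ ones.
Put $s=1+\lfloor\log_4b\rfloor$ and $g=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$.
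Take $g$ disjoint groups of $2s-1$ strings, with equal weights summing to $1$.
List, in any order, all $s$-element subsets of each group.
Each listed set has weight $\frac{s}{g(2s-1)}>\frac1{2g}\ge\eps$.
Each string lies in $\binom{2s-2}{s-1}\le4^{s-1}\le b$ of them, so the list is an $f$-chain.
A hitting set needs $s$ strings from every group.
Finally, $d+1\le b+2\le4^s+1$ gives $\nu\le2s+1\le3s$.
The hitting number is therefore at least $gs\ge\nu/(12\eps)$.
\end{proof}

\subsection{Two Consequences}

\xhdr{The Constants in Theorem~\ref{thm:select} are Optimal}
Case 2 shows that $k$ strings do not suffice for $K\setminus H$ at any threshold below $\frac1{k+1}$.
For the filter, take three strings with weights $\eps,1-2\eps,\eps$, and the $(K,H)$-labelings $(10,10,00)\le(11,10,10)$.
Each safe set has weight $1-\eps$, but they share only the middle string.
Use these batches as in the proof of Lemma~\ref{lem:transfer}.
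By Lemma~\ref{lem:hide}, no deterministic filter can, on all targets of both types, eventually always return a safe set of weight greater than $1-2\eps$.

\xhdr{Exceptions Defeat Every Form of Amplification}
For $K\setminus(H\setminus E)$, the failure is not confined to black-box methods.
Fix $N\ge2$.
For $1\le j,c\le N$, let the $(K,H,E)$-label $\lambda_j(c)$ be $100$, $110$ or $111$ according as $j<c$, $j=c$ or $j>c$.
Let $\lambda_j(0)=011$.
Under $\lambda_j$, the unsafe residues are exactly $0$ and $j$.
Consider the family of all targets of types $1,\ldots,N$.
Cycling through the nonzero residues, with an unseen number larger than $t$ at step $t$, achieves rate $1-1/N$.
But no residue is safe under every $\lambda_j$, so Lemma~\ref{lem:hide} rules out a perfect generator.
With one layer of exceptions, there are problems on which $99\%$ safety is possible and perfect safety is not.

\section{Conclusion}

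For a single prohibition, safety in the limit comes in discrete levels.
Either a generator can be eventually always safe, or none can guarantee more than half of its answers.
The height of the family says exactly how much can be guaranteed.

The results also suggest some informal lessons.
Ranking outputs by validity and by harm can be feasible when classifying them is not, and two rankings suffice if the quality of the underlying model is known.
Keeping the two scores separate lets the selector use a quantile of one and the minimum of the other.
The logical form of a policy matters as well.
Several prohibitions merge into one harmful language and leave the thresholds unchanged, whereas an exception to a prohibition changes the regime.

All of these guarantees are asymptotic.
They assume countable collections and complete enumerations, and they give no bound on the time to convergence that is uniform over enumerations.
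Finding structured collections for which amplification has useful finite-time bounds is a natural next step.

\appendix

\section{Random Examples Give the Same Rates}
\label{app:iid}

Suppose that the labeled examples are drawn independently from an unknown distribution with support exactly $p$.
The \emph{statistical rate} of a generator on $p$ is the infimum, over such distributions, of $\liminf_t\Pr[a_t\in C_p(S_t)]$.
The simulation below follows an idea of \citet{angluin88}.

\begin{theorem}
A function $\rho:\fam\to[0,1]$ can be guaranteed as a statistical rate if and only if it satisfies the weighted tell-tale condition.
In particular, the optimal worst-case statistical rate is $1/\kappa(\fam)$.
If $\kappa(\fam)=1$, one generator has error probability decaying exponentially in $t$ for every such distribution, with constants depending on the distribution.
\end{theorem}

\begin{proof}
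Suppose that the condition holds.
Draw $u$ uniformly and run $B_u$.
For $u\in I(p)$, by \eqref{eq:finite}, an error at step $t$ requires that some element of a fixed finite subset of $p$ has not yet been drawn.
This has probability exponentially small in $t$.
Integrating over $u$ gives statistical rate at least $\rho(p)$.
When $\kappa(\fam)=1$, take $\rho\equiv1$ and use $B_{1/2}$.

Conversely, let $A$ have statistical rate at least $\rho$.
We build a generator $A'$ for arbitrary enumerations.
Let $\omega_i=c\,2^{-i^2}$ for $i\ge1$, with $c$ chosen so that these numbers sum to $1$.
On the history $z_1,\ldots,z_t$, the generator $A'$ draws $n_t=t\,2^{t^2}$ independent indices from $\omega$.
If the set of drawn indices is exactly $\{1,\ldots,t\}$, it runs $A$ on the corresponding examples and returns the last answer.
Otherwise it returns $\perp$.
The second case has probability at most
\[
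t\,e^{-n_t\omega_t}+n_t\sum_{i>t}\omega_i\le t\,e^{-ct}+c\,t\,4^{-t}\longrightarrow0 .
\]
If $z_1,z_2,\ldots$ enumerates $p$, then $z_i$ with $i\sim\omega$ has a distribution with support $p$.
Outside the event just bounded, $A'$ returns $A$'s answer on $n_t$ independent draws from this distribution, and the set of those draws is exactly $S_t$.
Hence $\rho_{A'}(p)\ge\rho(p)$, and Theorem~\ref{thm:lottery} gives the condition.
\end{proof}

\end{document}
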